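# Convergence of Three-Block Bregman Peaceman–Rachford Splitting with Singular or Degenerate Kernels for Definable Nonconvex Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The convergence theorem of Zhao and Lan for three-block Bregman Peaceman–Rachford splitting requires strongly convex kernels with Lipschitz gradients. For problems definable in an o-minimal structure, we remove both requirements from the two nonsmooth blocks. We consider bounded runs, keep a smooth last block with a full-row-rank matrix, and express the parameter conditions through the Bregman distances. For a class of admissible kernels, which contains all finite definable kernels and the Shannon, Fermi–Dirac and Tsallis entropies, the last block and the multiplier have finite length. The whole sequence converges if the kernels also satisfy a separation condition, as these entropies and all powers $\|x\|^p$, $p>1$, do. Interior limits are critical. Boundary limits are Clarke KKT points when each nonsmooth term is a locally Lipschitz function plus the indicator of a closed convex set. A semialgebraic counterexample shows that admissibility cannot be omitted.

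**Keywords.** Peaceman–Rachford splitting, Nonconvex nonseparable optimization, Bregman distance, Entropy kernel, O-minimal structure.

## 1. Introduction

Let $f:\mathbb R^{n_1}\to\mathbb R\cup\{+\infty\}$ and $g:\mathbb R^{n_2}\to\mathbb R\cup\{+\infty\}$ be proper and lower semicontinuous, and let $h$ and $l$ be continuously differentiable. We study
$$\min\ f(x)+g(y)+h(z)+l(x,y,z)\quad\text{s.t.}\quad Ax+By+Cz=b, \tag{1.1}$$
where $z\in\mathbb R^{n_3}$ and $b\in\mathbb R^m$. Write $\omega=(x,y,z)$, $w=(\omega,\Lambda)$ and $u(\omega)=Ax+By+Cz-b$. For $\beta>0$, the augmented Lagrangian is
$$\mathcal L_\beta(w)=f(x)+g(y)+h(z)+Q(w),\qquad Q(w)=l(\omega)-\langle\Lambda,u(\omega)\rangle+\tfrac\beta2\|u(\omega)\|^2 .$$

Put $\triangle_\phi(x',x)=\phi(x')-\phi(x)-\langle\nabla\phi(x),x'-x\rangle$ and $\triangle_i=\triangle_{\phi_i}$. Zhao and Lan [23] proposed the following method, called 3-GBPRSM:
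$$\begin{cases}
x^{k+1}\in\arg\min_x\{f(x)+\langle\nabla_xl(\omega^k)-A^\top\Lambda^k,x\rangle+\frac\beta2\|u(x,y^k,z^k)\|^2+\triangle_1(x,x^k)\},\\
\Lambda^{k+\frac12}=\Lambda^k-r\beta\,u(x^{k+1},y^k,z^k),\\
y^{k+1}\in\arg\min_y\{g(y)+\langle\nabla_yl(x^{k+1},y^k,z^k)-B^\top\Lambda^{k+\frac12},y\rangle+\frac\beta2\|u(x^{k+1},y,z^k)\|^2+\triangle_2(y,y^k)\},\\
z^{k+1}\in\arg\min_z\{h(z)+\langle\nabla_zl(x^{k+1},y^{k+1},z^k)-C^\top\Lambda^{k+\frac12},z\rangle+\frac\beta2\|u(x^{k+1},y^{k+1},z)\|^2+\triangle_3(z,z^k)\},\\
\Lambda^{k+1}=\Lambda^{k+\frac12}-s\beta\,u(\omega^{k+1}).
\end{cases}\tag{1.2}$$
Their main result [23, Theorem 3.9] states that bounded sequences converge to a critical point under the Kurdyka–Łojasiewicz (KL) property. It assumes that every $\phi_i$ is strongly convex with a Lipschitz gradient, so that $\triangle_i$ is equivalent to the squared Euclidean distance. This excludes the entropies, the powers $\|x\|^p$ with $p\ne2$, and the zero kernel.

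Lipschitz kernel gradients are also used in the convergence theorems for Bregman ADMM and Peaceman–Rachford splitting in [10, 18, 20, 21]. For multi-block ADMM without proximal terms, Wang, Yin and Zeng [22] use Lipschitz sub-minimization paths and regularity conditions such as restricted prox-regularity. Relative smoothness [5] removes global Lipschitz constants from descent estimates, but the whole-sequence theorems built on it in [1, 8] retain strongly convex, locally smooth kernels. Li, Zhu and Li [17] allow general kernels in Bregman ADMM for smooth problems. They prove avoidance of strict saddles and leave convergence to separate hypotheses.

Singular kernels cause difficulties even for one block. The iterates may fail to converge [7], and the boundary carries spurious stationary points [11]. One remedy is to flatten a separable kernel by a change of variables, as in [2]. We also recall recent preprints by Ding and Toh and by Chen, So and coauthors that prove iterate convergence in this way for single-block methods with entropy-type kernels. We have not consulted those texts and claim no priority for that case.

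This paper makes the following contributions, for definable data and bounded runs satisfying Assumption 3.1.

- We prove a KL-type inequality in which a Bregman gap function replaces the subgradient norm (Lemma 3.6). It requires neither a change of variables nor continuity of the objective.
- We prove convergence of (1.2) for admissible, separating kernels $\phi_1,\phi_2$ (Theorem 3.7). These may be nonseparable, may fail to be strongly convex, and may have gradients that are not Lipschitz or that blow up at the limit.
- For classical three-block ADMM with $l=0$, $C$ invertible and $\beta$ large, we obtain convergence of $(z^k,\Lambda^k)$ with no prox-regularity of $f,g$ and no condition on $A,B$ (Corollary 3.9).
- We give a strongly convex semialgebraic kernel for which convergence fails (Example 4.2).

Definability is the usual way to verify the KL property, but it is a stronger hypothesis. We claim no whole-sequence result for KL data that are not definable.

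Section 2 introduces the kernels, and Section 3 contains the convergence analysis. Section 4 gives an application and the counterexample. Section 5 lists open questions.

## 2. Preliminaries

We write $\hat\partial$ and $\partial^C$ for the Fréchet and Clarke subdifferentials, $\iota_M$ for the indicator of $M$, $N_M$ for the normal cone of a convex set, and $a_\pm=\max\{\pm a,0\}$. The letter $K$ denotes positive constants that may change from line to line.

Fix an o-minimal structure on the real field, for example the semialgebraic sets. We use the following facts from [13].

- Derivatives, partial infima and partial suprema of definable functions are definable.
- A definable real function on $(0,t_0)$ is $C^1$ and monotone near $0$. In particular, it has a limit in $[-\infty,+\infty]$.
- A definable family of nonempty sets has a definable selection.

A *curve* is a definable map on an interval $(0,t_0)$. Statements about curves are understood for small $t>0$.

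**Definition 2.1.** A *gauge* is a positive, nonincreasing, integrable, definable function on an interval $(0,t_0)$.

Sums and positive multiples of gauges are gauges, and so is $t^{-1/2}$. Every gauge satisfies $t\ell(t)\le\int_0^t\ell\to0$.

**Lemma 2.2.** *For every bounded curve $c$ there is a gauge $\ell$ with $\|c'(\tau)\|\le\ell(t)$ for $t/2\le\tau\le t$.*

*Proof.* The coordinates of $c$ are bounded and monotone, so $\|c'\|$ is integrable. It is also monotone near $0$. If it is nondecreasing, a constant gauge works. Otherwise take $\ell(t)=1+\|c'(t/2)\|$. □

**Definition 2.3.** A definable function $D:W\times W\to[0,\infty)$ is *rectifiable* if for every bounded curve $c$ in $W$ there is a gauge $\ell$ with
$$D(c(\tau),c(t))\le\ell(t)^2(t-\tau)^2\qquad(t/2\le\tau\le t).$$

Sums of rectifiable functions are rectifiable. By Lemma 2.2, so is $\|x'-x\|^2$.

**Definition 2.4.** A *kernel* is a convex function $\phi:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ that is differentiable on $U=\operatorname{int}\operatorname{dom}\phi\neq\emptyset$.

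(i) It is *admissible* if $U$ is definable and, for every ball $\mathbb B$, there is a rectifiable $D$ on $\mathbb B\cap U$ with $\triangle_\phi\le D$ there.

(ii) It is *separating* if, for every ball $\mathbb B$, there is a continuous injective map $T:\operatorname{cl}(\mathbb B\cap U)\to\mathbb R^n$ with $\|T(x')-T(x)\|^2\le\triangle_\phi(x',x)$ on $\mathbb B\cap U$.

A kernel that is strongly convex on bounded sets is separating, with $T$ a multiple of the identity. A finite, strictly convex kernel with locally Lipschitz gradient is also separating: by the usual cocoercivity inequality, a small multiple of $\nabla\phi$ serves as $T$. These two cases cover $\|x\|^p$ and $\sum_i|x_i|^p$ for all $p>1$.

**Lemma 2.5.** *Let $\phi$ be a kernel with $U$ definable, and suppose that on $U$*
$$\phi(x)=\phi_0(x)+\sum_{j=1}^J\vartheta_j(\langle e_j,x\rangle),\qquad J\ge0,\quad e_j\in\mathbb R^n.$$
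*Assume that:*

(a) *$\phi_0\in C^1(\mathbb R^n)$ is definable or has a locally Lipschitz gradient;*

(b) *each $\vartheta_j$ is $C^2$ on an open interval containing $\langle e_j,U\rangle$, and $\vartheta_j''(v)\le K|v-\bar v|^{-\nu}$ near each finite endpoint $\bar v$, for some $\nu<2$.*

*Then $\phi$ is admissible.*

*Proof.* We treat the summands separately. If $\nabla\phi_0$ is locally Lipschitz, use $D=K\|x'-x\|^2$. If $\phi_0$ is definable, use $D=|\triangle_{\phi_0}|$. Indeed, for a bounded curve $c$, the curve $p=\nabla\phi_0\circ c$ is bounded. Lemma 2.2 applied to $(c,p)$ gives
$$|\triangle_{\phi_0}(c(\tau),c(t))|=\Big|\int_\tau^t\langle p(v)-p(t),c'(v)\rangle\,dv\Big|\le\ell(t)^2(t-\tau)^2. \tag{2.1}$$

For $\vartheta_j$, choose a rational $q\in(0,1)$ with $q\le2-\nu$. On a bounded part of its interval, $\vartheta_j''$ is at most the second derivative of $K(v^2-\sum_{\bar v}|v-\bar v|^q)$. The Bregman distances are ordered in the same way. It therefore suffices to treat the semialgebraic function $\chi(v)=-v^q$ along a bounded curve $c>0$.

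If $\lim c>0$, then $\chi''$ is bounded along $c$, and Lemma 2.2 applies. Otherwise $c$ is increasing. Since $\chi''$ is decreasing, for $0<a\le a'$ we have
$$\triangle_\chi(a,a')=\int_a^{a'}(v-a)\chi''(v)\,dv\le\Big(\int_a^{a'}\sqrt{\chi''}\Big)^2=K\big(a'^{\,q/2}-a^{q/2}\big)^2 .$$
Now apply Lemma 2.2 to the bounded curve $c^{q/2}$. □

Thus every finite definable kernel is admissible. So are the separable kernels generated by
$$v\log v,\qquad v\log v+(1-v)\log(1-v),\qquad -v^q\ \ (0<q<1),\qquad-\sqrt{1-v^2}.$$
These four are separating, and they are admissible even in the semialgebraic structure.

## 3. Convergence Analysis

Let $\phi_1,\phi_2,\phi_3$ be kernels, and put
$$U_i=\operatorname{int}\operatorname{dom}\phi_i,\qquad X=\operatorname{dom}f\cap U_1,\qquad Y=\operatorname{dom}g\cap U_2 .$$
A *run* is any sequence $\{w^k\}$ satisfying (1.2) with $x^k\in X$ and $y^k\in Y$ for all $k$. A kernel that is not finite everywhere acts as a barrier for the constraint $x\in\operatorname{cl}U_1$ or $y\in\operatorname{cl}U_2$.

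**Assumption 3.1.**

(i) $\rho:=r+s>0$, and $C$ has full row rank. The functions $h$ and $\phi_3$ have Lipschitz gradients on $\mathbb R^{n_3}$, with constants $L_h$ and $L_3$, and $\phi_3-\frac\sigma2\|\cdot\|^2$ is convex for some $\sigma\ge0$. Set
$$\gamma=\lambda_{\min}(CC^\top)^{-1/2},\qquad\mu=(\sigma+\beta\lambda_{\min}(C^\top C)-L_h)_+ .$$

(ii) There are $\alpha_i,\kappa_i,L\in[0,\infty)$ and $a_i\in[0,\infty]$ such that, for all $\omega,\omega'\in X\times Y\times\mathbb R^{n_3}$,
$$\begin{gathered}
\triangle_l((x',y,z),\omega)\le\alpha_1\triangle_1(x',x),\qquad\triangle_l((x,y',z),\omega)\le\alpha_2\triangle_2(y',y),\\
\|\nabla l(\omega')-\nabla l(\omega)\|^2\le\kappa_1\triangle_1(x',x)+\kappa_2\triangle_2(y',y)+L^2\|z'-z\|^2,\\
\|A(x'-x)\|^2\le a_1\triangle_1(x',x),\qquad\|B(y'-y)\|^2\le a_2\triangle_2(y',y).
\end{gathered}$$
The value $a_i=\infty$ means that the corresponding inequality is not imposed. If $a_1=\infty$, we require $\phi_2$ to be finite everywhere.

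(iii) With the convention $0\cdot\infty=0$, the following numbers are positive:
$$\begin{aligned}
\delta_1&=1-\alpha_1-\frac{9(\gamma^2\kappa_1+\beta^2(1-s)^2a_1)}{\rho\beta},\\
\delta_2&=1-\alpha_2-\frac{9(\gamma^2\kappa_2+\beta^2(1-s)^2a_2)}{\rho\beta}-\frac{2\beta(rs)_+a_2}{\rho},\\
\delta_3&=\frac{\sigma+\mu-L}2-\frac{9(\gamma^2(L_h^2+L^2+L_3^2)+\beta^2(1-s)^2\|C\|^2)}{\rho\beta}-\frac{2\beta(rs)_+\|C\|^2}{\rho}.
\end{aligned}$$

(iv) $\{w^k\}$ is a bounded run.

**Remark 3.2.** Suppose, as in [23], that $\nabla l$ is $L$-Lipschitz and $\phi_i$ is $\sigma_i$-strongly convex. Then (ii) holds with
$$\alpha_i=L/\sigma_i,\qquad\kappa_i=2L^2/\sigma_i,\qquad a_1=2\|A\|^2/\sigma_1,\qquad a_2=2\|B\|^2/\sigma_2 .$$
The condition $\delta_1>0$ is then the condition on $\sigma_1$ in [23, Assumption 3.2]. The other two conditions are corrected versions of those in [23], with the additional gain $\mu$.

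A correction is necessary. Take scalar variables and
$$f=g=h=0,\quad l=y^2/2,\quad A=B=b=0,\quad C=1,\quad\phi_1=x^2,\quad\phi_2=y^2/4,\quad\phi_3=z^2/2 .$$
With $(r,s,\beta)=(-\frac12,1,100)$, the conditions printed in [23] hold, but $w^k=(0,(-1)^k,0,0)$ is a run.

We use the notation
$$\begin{gathered}
u^k=u(\omega^k),\qquad\hat u^k=u(x^{k+1},y^k,z^k),\\
d_1^k=\triangle_1(x^{k+1},x^k),\qquad d_2^k=\triangle_2(y^{k+1},y^k),\qquad d_3^k=\|z^{k+1}-z^k\|^2 .
\end{gathered}$$
Let $m_1^k\ge0$ be the objective of the $x$-subproblem in (1.2) at $x^k$, minus its minimum. Define $m_2^k$ in the same way for $y$. Our merit function is
$$V_k=\mathcal L_\beta(w^k)+c_0d_3^{k-1},\qquad c_0=\frac{9\gamma^2(L^2+L_3^2/2)}{\rho\beta}.$$
The next lemma follows the computation in [23], but it keeps the terms $m_i^k$, which will be needed later.

**Lemma 3.3.** *Under Assumption 3.1, for $k\ge1$,*
$$V_k-V_{k+1}\ge m_1^k+m_2^k+\sum_{i=1}^3\delta_id_i^k+\frac{\beta(rs)_-}\rho\|u^{k+1}-\hat u^k\|^2. \tag{3.1}$$
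*Put $\varepsilon_k=V_{k-2}-V_{k+1}$ for $k\ge3$. Then*
$$\|\Lambda^{k+1}-\Lambda^k\|+\|\Lambda^{k\pm\frac12}-\Lambda^k\|+\|u^k\|\le K\sqrt{\varepsilon_k}. \tag{3.2}$$

*Proof.* The $x$-step changes $\mathcal L_\beta$ by
$$-m_1^k-d_1^k+\triangle_l((x^{k+1},y^k,z^k),\omega^k)\le-m_1^k-(1-\alpha_1)d_1^k .$$
Likewise, the $y$-step changes it by at most $-m_2^k-(1-\alpha_2)d_2^k$. The objective of the $z$-subproblem at $z^k$ exceeds its minimum by at least $\frac\mu2d_3^k$. Hence the $z$-step changes $\mathcal L_\beta$ by at most $-\frac12(\mu+\sigma-L)d_3^k$. The two multiplier steps add
$$r\beta\|\hat u^k\|^2+s\beta\|u^{k+1}\|^2=\frac{\|\Lambda^{k+1}-\Lambda^k\|^2}{\rho\beta}+\frac{rs\beta}\rho\|u^{k+1}-\hat u^k\|^2 .$$
If $a_2<\infty$, which (iii) forces when $rs>0$ or $s\ne1$, then
$$\|u^{k+1}-\hat u^k\|^2\le2a_2d_2^k+2\|C\|^2d_3^k. \tag{3.3}$$

The optimality condition of the $z$-subproblem reads
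$$C^\top\big(\Lambda^{k+1}-(1-s)\beta u^{k+1}\big)=\nabla h(z^{k+1})+\nabla_zl(x^{k+1},y^{k+1},z^k)+\nabla\phi_3(z^{k+1})-\nabla\phi_3(z^k). \tag{3.4}$$
Subtract the same identity at $k-1$ and use $\|\lambda\|\le\gamma\|C^\top\lambda\|$. This gives
$$\begin{aligned}
\|\Lambda^{k+1}-\Lambda^k\|\le{}&\gamma\big(\kappa_1d_1^k+\kappa_2d_2^k+L^2d_3^{k-1}\big)^{1/2}+\gamma L_h\sqrt{d_3^k}+\gamma L_3\sqrt{d_3^k}+\gamma L_3\sqrt{d_3^{k-1}}\\
&+\beta|1-s|\big(\|A(x^{k+1}-x^k)\|+\|B(y^{k+1}-y^k)\|+\|C(z^{k+1}-z^k)\|\big).
\end{aligned}$$
Split each of the two $L_3$-terms into halves. The Cauchy–Schwarz inequality for the resulting nine terms yields
$$\begin{aligned}
\tfrac19\|\Lambda^{k+1}-\Lambda^k\|^2\le{}&\gamma^2\big(\kappa_1d_1^k+\kappa_2d_2^k+(L_h^2+\tfrac12L_3^2)d_3^k+(L^2+\tfrac12L_3^2)d_3^{k-1}\big)\\
&+\beta^2(1-s)^2\big(a_1d_1^k+a_2d_2^k+\|C\|^2d_3^k\big).
\end{aligned}\tag{3.5}$$
Adding the five changes of $\mathcal L_\beta$ proves (3.1).

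Now let $j\in\{k-1,k\}$. By (3.1) and (3.5), $\Lambda^{j+1}-\Lambda^j=O(\sqrt{\varepsilon_k})$. We also have $r(u^{j+1}-\hat u^j)=O(\sqrt{\varepsilon_k})$. This is trivial if $r=0$, follows from (3.1) if $rs<0$, and follows from (3.3) if $rs>0$ or $s=0$. The identities
$$\rho u^{j+1}=\beta^{-1}(\Lambda^j-\Lambda^{j+1})+r(u^{j+1}-\hat u^j),\qquad\Lambda^{j+\frac12}=\Lambda^{j+1}+s\beta u^{j+1}$$
then give (3.2). □

The usual next step bounds a subgradient of $\mathcal L_\beta$ by $K\sqrt{\varepsilon_k}$. Such a bound is not available here, because the subgradient contains $\nabla\phi_1(x^{k+1})-\nabla\phi_1(x^k)$. We compare function values instead.

**Lemma 3.4.** *Under Assumption 3.1, there is $K$ such that, for all $k\ge3$, $x\in X$, $y\in Y$, $z$ and $\Lambda$,*
$$\begin{aligned}
f(x^k)-f(x)-\langle\nabla_xQ(w^k),x-x^k\rangle&\le\triangle_1(x,x^k)+K\|x-x^k\|^2+K\varepsilon_k,\\
h(z^k)-h(z)-\langle\nabla_zQ(w^k),z-z^k\rangle&\le K\|z-z^k\|^2+K\varepsilon_k,\\
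-\langle\nabla_\Lambda Q(w^k),\Lambda-\Lambda^k\rangle&\le K\|\Lambda-\Lambda^k\|^2+K\varepsilon_k .
\end{aligned}\tag{3.6}$$
*If $a_1<\infty$, then also*
$$g(y^k)-g(y)-\langle\nabla_yQ(w^k),y-y^k\rangle\le\triangle_2(y,y^k)+K\|y-y^k\|^2+K\varepsilon_k. \tag{3.7}$$
*If $a_1=\infty$, put $p^k=\nabla\phi_2(y^{k-1})$, and let $\phi_2^*$ be the convex conjugate. Then, for all $p$,*
$$\begin{aligned}
(g+\phi_2)(y^k)-(g+\phi_2)(y)-\langle\nabla_yQ(w^k)-p^k,y-y^k\rangle&\le K\|y-y^k\|^2+K\varepsilon_k,\\
\phi_2^*(p^k)-\phi_2^*(p)+\langle y^k,p-p^k\rangle&\le K\varepsilon_k .
\end{aligned}\tag{3.8}$$

*Proof.* By the definition of $m_1^k$ and (3.1),
$$f(x)-f(x^k)+\langle\nabla_xQ(w^k),x-x^k\rangle+\tfrac\beta2\|A(x-x^k)\|^2+\triangle_1(x,x^k)\ge-m_1^k\ge-\varepsilon_k .$$
This gives the first line of (3.6). By (3.2), and by (3.4) at $k-1$, both $\nabla h(z^k)+\nabla_zQ(w^k)$ and $\nabla_\Lambda Q(w^k)=-u^k$ are $O(\sqrt{\varepsilon_k})$. The other two lines follow from Young's inequality and the Lipschitz continuity of $\nabla h$.

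The definition of $m_2^k$ gives (3.7) with $\nabla_yQ(w^k)$ replaced by
$$\nabla_yl(x^{k+1},y^k,z^k)-B^\top\Lambda^{k+\frac12}+\beta B^\top\big(u^k+A(x^{k+1}-x^k)\big).$$
If $a_1<\infty$, the two vectors differ by $O(\sqrt{\varepsilon_k})$, and Young's inequality gives (3.7).

If $a_1=\infty$, we use the preceding $y$-subproblem, which $y^k$ solves. It gives the first line of (3.8) with $\nabla_yQ(w^k)$ replaced by
$$\nabla_yl(x^k,y^{k-1},z^{k-1})-B^\top\Lambda^{k-\frac12}+\beta B^\top\big(u^k-C(z^k-z^{k-1})\big).$$
Again the difference is $O(\sqrt{\varepsilon_k})$. The second line follows from $\phi_2^*(p)\ge\langle p,y^k\rangle-\phi_2(y^k)$ and
$$\phi_2(y^k)+\phi_2^*(p^k)-\langle p^k,y^k\rangle=d_2^{k-1}\le\varepsilon_k/\delta_2. \tag{3.9}$$
□

The conjugate variable is a device from difference-of-convex programming [4, 19]. Pairing the next step of one block with the preceding step of the other is familiar from two-block Gauss–Seidel methods [14].

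**Theorem 3.5** (Subsequential convergence). *Under Assumption 3.1, $V_k$ decreases to a finite limit $V_*$. Every cluster point $\bar w$ of the run satisfies*
$$u(\bar\omega)=0,\qquad C^\top\bar\Lambda=\nabla h(\bar z)+\nabla_zl(\bar\omega).$$
*If $\bar x\in U_1$, then $A^\top\bar\Lambda-\nabla_xl(\bar\omega)\in\hat\partial f(\bar x)$. If $\bar y\in U_2$, then $B^\top\bar\Lambda-\nabla_yl(\bar\omega)\in\hat\partial g(\bar y)$. In particular, for finite kernels every cluster point is critical for $\mathcal L_\beta$.*

*Proof.* The lower semicontinuous function $\mathcal L_\beta$ is bounded below on bounded sets. Hence $V_k\downarrow V_*>-\infty$ and $\varepsilon_k\to0$. The two equations follow from (3.2) and (3.4).

If $\bar x\in U_1$, we pass to the limit in (3.6) by lower semicontinuity and obtain
$$f(\bar x)\le f(x)+\langle\nabla_xQ(\bar w),x-\bar x\rangle+\triangle_1(x,\bar x)+K\|x-\bar x\|^2\qquad(x\in X).$$
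The last two terms are $o(\|x-\bar x\|)$, so $-\nabla_xQ(\bar w)\in\hat\partial f(\bar x)$.

If $a_1<\infty$, the same argument applies to (3.7). If $a_1=\infty$, then $\{p^k\}$ is bounded, and (3.9) forces $p^k\to\nabla\phi_2(\bar y)$ along the subsequence. The limit of (3.8) is then the required inequality for $g$. □

The next lemma replaces the KL inequality. Its gap function is a Bregman analogue of the one in the proximal Polyak–Łojasiewicz condition of [15]. Selecting a curve of nearly worst points is the talweg idea of [6, 16]. Here that curve also supplies the competitors in the gap function, so no subgradients are needed.

**Lemma 3.6** (Gap inequality). *Let $W\subset\mathbb R^d$ be bounded and definable. Let $P:W\to\mathbb R$ and $R\in C^1(\mathbb R^d)$ be definable, and let $D$ be rectifiable on $W$. Put $\Phi=P+R$ and*
$$G(w)=\sup_{w'\in W}\big\{P(w)-P(w')-\langle\nabla R(w),w'-w\rangle-D(w',w)\big\}.$$
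*For every $\Phi_*\in\mathbb R$ there is a gauge $\ell$ on an interval $(0,t_0)$ with the following property. If $0<t<t_0$, $w\in W$ and*
$$G(w)\le\varepsilon,\qquad|\Phi(w)-\Phi_*-t|\le\varepsilon, \tag{3.10}$$
*then $\ell(t)\sqrt\varepsilon\ge1$.*

*Proof.* Let $E(t)$ be the infimum of all $\varepsilon$ for which (3.10) holds with some $w\in W$. This function is definable. If $E=+\infty$ near $0$, there is nothing to prove, so assume that it is finite near $0$.

Put $\varepsilon(t)=E(t)+t^2$, and select a curve $w(t)$ satisfying (3.10) with $\varepsilon=\varepsilon(t)$. By rectifiability and (2.1), there is a gauge $\ell\ge t^{-1/2}$ such that
$$D(w(\tau),w(t))+|\triangle_R(w(\tau),w(t))|\le\ell(t)^2(t-\tau)^2\qquad(t/2\le\tau\le t). \tag{3.11}$$
The definable function $\varepsilon\ell^2$ has a limit in $[0,\infty]$ at $0$. We claim that this limit is positive.

Suppose that it is zero. Then $\varepsilon(t)=o(t)$, so
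$$v(t):=\Phi(w(t))-\Phi_*=t+o(t).$$
The definable function $v'$ has a limit, which equals $1$ by l'Hôpital's rule. Put $\eta=\sqrt{\varepsilon(t)}/\ell(t)>0$ and $\tau=t-\eta$. Since $t\ell(t)^2\ge1$, we have $\eta/t\le\ell(t)\sqrt{\varepsilon(t)}\to0$. Thus, for small $t$, (3.11) applies and $v(t)-v(\tau)\ge\eta/2$. Taking $w'=w(\tau)$ in the definition of $G$ gives
$$\varepsilon(t)\ge v(t)-v(\tau)+\triangle_R(w(\tau),w(t))-D(w(\tau),w(t))\ge\frac\eta2-\varepsilon(t).$$
Hence $\ell(t)\sqrt{\varepsilon(t)}\ge\frac14$, a contradiction. This proves the claim.

Since $t\ell(t)\to0$, it follows that $E(t)\ell(t)^2\ge c$ near $0$ for some $c>0$. The gauge $\ell/\sqrt c$ has the required property. □

**Theorem 3.7** (Strong convergence). *Let Assumption 3.1 hold. Let $f,g,h,l$ be definable and $\phi_1,\phi_2$ admissible. If $a_1=\infty$, assume also that $\phi_2$ is definable.*

(i) *The sequences $\{z^k\}$, $\{\Lambda^k\}$ and $\{Ax^k+By^k\}$ converge, and*
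$$\sum_k\Big(\sqrt{\triangle_1(x^{k+1},x^k)}+\sqrt{\triangle_2(y^{k+1},y^k)}+\|z^{k+1}-z^k\|+\|\Lambda^{k+1}-\Lambda^k\|+\|u^k\|\Big)<\infty. \tag{3.12}$$

(ii) *If $\phi_1,\phi_2$ are separating, then $\{w^k\}$ converges to a point $\bar w$. If they are strongly convex on bounded sets, then $\sum_k\|w^{k+1}-w^k\|<\infty$.*

(iii) *If the structure is the semialgebraic one, the tails of (3.12) are $O(k^{-\nu})$ for some $\nu>0$. If in addition $\phi_1,\phi_2$ are strongly convex on bounded sets, then $\|w^k-\bar w\|=O(k^{-\nu})$.*

*Proof.* (i) Put $t_k=V_k-V_*$, so that $\varepsilon_k=t_{k-2}-t_{k+1}$.

Suppose first that $a_1<\infty$. Let $W$ be the intersection of $X\times Y\times\mathbb R^{n_3}\times\mathbb R^m$ with a ball containing the run. Let $D_1,D_2$ be rectifiable majorants of $\triangle_1,\triangle_2$ on sufficiently large balls. Apply Lemma 3.6 with $\Phi_*=V_*$ and
$$P=f+g+h,\qquad R=Q,\qquad D=D_1+D_2+K\|w'-w\|^2 .$$
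Adding (3.6) and (3.7) gives $G(w^k)=O(\varepsilon_k)$. Moreover,
$$|\Phi(w^k)-V_*-t_{k-2}|=V_{k-2}-V_k+c_0d_3^{k-1}=O(\varepsilon_k).$$

If $a_1=\infty$, append the variable $p\in\operatorname{dom}\phi_2^*$ and work with the bounded sequence $(w^k,p^k)$. Take
$$P=f+(g+\phi_2)+h+\phi_2^*,\qquad R=Q-\langle p,y\rangle,\qquad D=D_1+K\|w'-w\|^2 .$$
Now (3.6) and (3.8) give $G(w^k,p^k)=O(\varepsilon_k)$. By (3.9), $\Phi(w^k,p^k)=\mathcal L_\beta(w^k)+O(\varepsilon_k)$, so the second estimate also persists.

In both cases, after multiplying the gauge by a constant, we obtain
$$\ell(t_{k-2})\sqrt{\varepsilon_k}\ge1 \tag{3.13}$$
for all large $k$ with $t_{k-2}>0$. Since $\ell$ is nonincreasing,
$$\sqrt{\varepsilon_k}\le\ell(t_{k-2})(t_{k-2}-t_{k+1})\le\int_{t_{k+1}}^{t_{k-2}}\ell .$$
If $t_{k-2}=0$, then $\varepsilon_k=0$. Therefore, for large $k$,
$$\sum_{j\ge k}\sqrt{\varepsilon_j}\le3\int_0^{t_{k-2}}\ell<\infty. \tag{3.14}$$
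By Lemma 3.3, the $k$th term of (3.12) is $O(\sqrt{\varepsilon_k})$. Together with $Ax^k+By^k=u^k+b-Cz^k$, this proves (i).

(ii) Let $T$ be as in Definition 2.4 for $\phi_1$. By (3.12), $\{T(x^k)\}$ is a Cauchy sequence. All cluster points of the bounded sequence $\{x^k\}$ have the same image under $T$, so they coincide. The same holds for $\{y^k\}$. Under strong convexity on bounded sets, $\|w^{k+1}-w^k\|$ is at most a constant multiple of the $k$th term of (3.12).

(iii) A positive semialgebraic function is asymptotic at $0$ to a multiple of a power of $t$. Integrability therefore gives $\ell(t)\le Kt^{-q}$ for some $q\in(\frac12,1)$. We conclude as in [3], assuming that all $t_k$ are positive, since otherwise the tails eventually vanish.

By (3.13), $t_k^{2q}\le K(t_k-t_{k+3})$ for large $k$. Convexity of $t^{1-2q}$ gives
$$t_{k+3}^{1-2q}-t_k^{1-2q}\ge(2q-1)\,t_k^{-2q}(t_k-t_{k+3})\ge(2q-1)/K .$$
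Hence $t_k=O(k^{-1/(2q-1)})$, and (3.14) gives both claims with $\nu=(1-q)/(2q-1)$. □

Theorem 3.5 identifies interior limits. For boundary limits we adapt an argument that is standard for interior methods; compare [9].

**Proposition 3.8.** *Let Assumption 3.1 hold and $w^k\to\bar w$. Suppose that $f=f_0+\iota_M$, where $f_0$ is locally Lipschitz on $\mathbb R^{n_1}$ and $M$ is closed and convex. Then*
$$A^\top\bar\Lambda-\nabla_xl(\bar\omega)\in\partial^Cf_0(\bar x)+N_{M\cap\operatorname{cl}U_1}(\bar x).$$
*The corresponding statement holds for $g$.*

*Proof.* Put $\xi^k=-\nabla_xQ(w^k)-\beta A^\top A(x^{k+1}-x^k)$. Then $\xi^k\to\bar\xi:=A^\top\bar\Lambda-\nabla_xl(\bar\omega)$.

Fix $x$ in the convex set $X=M\cap U_1$, and let $f_0^\circ$ be the Clarke directional derivative. Minimality of $x^{k+1}$ along the segment to $x$ gives
$$\begin{aligned}
f_0^\circ(x^{k+1};x-x^{k+1})-\langle\xi^k,x-x^{k+1}\rangle&\ge\langle\nabla\phi_1(x^k)-\nabla\phi_1(x^{k+1}),x-x^{k+1}\rangle\\
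&=\triangle_1(x,x^{k+1})-\triangle_1(x,x^k)+d_1^k .
\end{aligned}$$
The upper limit of the right side is nonnegative, because $\triangle_1(x,x^k)\ge0$ for all $k$. Since $f_0^\circ$ is jointly upper semicontinuous [12], we obtain
$$f_0^\circ(\bar x;x-\bar x)\ge\langle\bar\xi,x-\bar x\rangle .$$
This extends by continuity to $\operatorname{cl}X=M\cap\operatorname{cl}U_1$. So $\bar x$ minimizes the finite convex function $f_0^\circ(\bar x;\cdot-\bar x)-\langle\bar\xi,\cdot\rangle$ on that set, and the convex sum rule gives the claim. The proof for $g$ is the same. □

In the following case there is no quantitative condition on $\phi_1$ or $\phi_2$.

**Corollary 3.9.** *Let $l=0$, $\phi_3=0$, $s=1$ and $-1<r\le0$. Let $f,g,h$ be definable, $\nabla h$ be $L_h$-Lipschitz and $C$ be invertible. Suppose that*
$$\beta>\gamma^2L_h+\frac{18\gamma^4L_h^2}{(1+r)\beta},\qquad\gamma=\|C^{-1}\|.$$
*Let $\phi_1,\phi_2$ be any finite definable kernels. Then every bounded run satisfies (3.12), and all its cluster points are critical. The run converges if $\phi_1,\phi_2$ are separating.*

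*Proof.* Take $\alpha_i=\kappa_i=L=L_3=\sigma=0$ and $a_1=a_2=\infty$. Then $\delta_1=\delta_2=1$ and $\delta_3>0$. Apply Lemma 2.5 and Theorems 3.5 and 3.7. □

Classical three-block ADMM is the case $r=0$, $\phi_1=\phi_2=0$, for which $\beta>5\gamma^2L_h$ suffices. The zero kernel is not separating, so in that case convergence is asserted only for $z^k$, $\Lambda^k$ and $Ax^k+By^k$.

## 4. An Application and a Counterexample

Consider a box-constrained variant of the sparse reconstruction model of [10, 23], with a fractional penalty:
$$\min\ f_0(x)+\tfrac12\|y\|^2+\tfrac12\|E_1x+E_2y+z\|^2\quad\text{s.t.}\quad Ax+By+z=b,\quad x\in[0,1]^{n_1}. \tag{4.1}$$
Here $f_0(x)=e\sum_i|x_i|/(|x_i|+\varsigma)$ with $e,\varsigma>0$. Take $f=f_0+\iota_{[0,1]^{n_1}}$, $g=\frac12\|y\|^2$ and $h=0$, and let $l$ be the last term of the objective. Choose $\phi_3=0$ and
$$\begin{aligned}
\phi_1(x)&=\tau\sum_i\big(x_i\log x_i+(1-x_i)\log(1-x_i)\big)-\tfrac\beta2\|Ax\|^2-f_0(x)\quad\text{on }[0,1]^{n_1},\\
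\phi_2(y)&=\tfrac\tau2\|y\|^2-\tfrac\beta2\|By\|^2 .
\end{aligned}$$
All three subproblems then have closed-form solutions. The first is
$$\log\frac{x_i^{k+1}}{1-x_i^{k+1}}=\log\frac{x_i^k}{1-x_i^k}-\frac1\tau\big(\nabla f_0(x^k)+\nabla_xQ(w^k)\big)_i .$$
A sparse limit lies on the boundary of the box, where $\nabla\phi_1$ blows up. Thus [23, Theorem 3.9] does not apply, even locally.

**Corollary 4.1.** *Let $s=1$, $-1<r\le0$ and $L=\|[E_1\ E_2\ I]\|^2$. Suppose that*
$$\min\{\beta,\ 4\tau-\beta\|A\|^2,\ \tau-\beta\|B\|^2\}>L+\frac{18L^2}{(1+r)\beta}.$$
*From every starting point with $x^0\in(0,1)^{n_1}$, the iterates converge to a KKT point $\bar w$ of (4.1). They have finite length, and $\|w^k-\bar w\|=O(k^{-\nu})$ for some $\nu>0$.*

*Proof.* The update keeps $x^k$ in the open box. Since $f_0$ is concave on the box, $\phi_1$ and $\phi_2$ are strongly convex with moduli $4\tau-\beta\|A\|^2$ and $\tau-\beta\|B\|^2$. By Remark 3.2, Assumption 3.1(i)–(iii) holds.

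The proof of (3.1) does not use boundedness, so $V_k\le V_1$ for $k\ge1$. Put $v^k=E_1x^k+E_2y^k+z^k$. By (3.4), $\Lambda^k=v^k-(z^k-z^{k-1})$. Young's inequality gives
$$V_k\ge\tfrac12\|y^k\|^2+\tfrac14\|v^k\|^2+\Big(\frac\beta2-1-\frac1{4c_0}\Big)\|u^k\|^2 .$$
Since $L\ge1$ and $\rho\le1$, we have $\beta^2>18$ and $1/(4c_0)\le\beta/36$. The last coefficient is therefore positive. So $y^k$ and $v^k$ are bounded, and hence so are $z^k$ and $\Lambda^k$.

The data are semialgebraic, and the kernels are admissible in that structure by Lemma 2.5. Theorem 3.7 and Proposition 3.8 finish the proof. □

We next show that definability and strong convexity of a kernel cannot replace admissibility.

**Example 4.2.** Write $x=(\zeta_1,\zeta_2,t)\in\mathbb C^2\times\mathbb R\cong\mathbb R^5$. On $U_1=\{\|\zeta\|<2,\ 0<t<2\}$ put
$$\phi_1(x)=\tfrac12\big|(1-\mathrm i)\zeta_1+\zeta_2/t\big|^2+\tfrac12\|\zeta\|^2+Mt^{-4},$$
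and let $\phi_1=+\infty$ elsewhere.

The first term is convex in $\zeta$. On $U_1$, its mixed $(\zeta,t)$-derivative has norm at most $Kt^{-3}$, and its second $t$-derivative has absolute value at most $Kt^{-4}$. The Hessian form of $\phi_1$ in a direction $(d,\eta)$ is therefore at least
$$\tfrac12\|d\|^2+(20M-2K^2-4K)\,t^{-6}\eta^2 .$$
For large $M$, $\phi_1$ is thus a strongly convex semialgebraic kernel. Let
$$S=\{(e^{\mathrm i\theta},\,\mathrm ite^{\mathrm i\theta},\,t):\theta\in\mathbb R,\ 0\le t\le1\},\qquad f(x)=t+\iota_S(x).$$
The set $S$ is compact and semialgebraic. Take $g=h=l=0$, $A=B=b=0$, $C=1$, $\phi_2=y^2/2$, $\phi_3=0$ and $(r,s)=(0,1)$. Start from $x^0\in S\cap U_1$ and $y^0=z^0=\Lambda^0=0$.

The method reduces to $x^{k+1}\in\arg\min\{f+\triangle_1(\cdot,x^k)\}$. Minimizers exist in $S\cap U_1$, because $\phi_1\to\infty$ as $t\downarrow0$. All hypotheses of Theorem 3.7(ii) other than admissibility of $\phi_1$ hold.

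Let $(t_k,\theta_k)$ be the parameters of $x^k$. Comparison with $x^k$ in the subproblem gives $t_{k+1}\le t_k$. At a point of $S$ with $t>0$, $f$ decreases at a linear rate along $S$, so $0\notin\hat\partial f$ there. Theorem 3.5 therefore gives $t_k\to0$.

On $S$, both $f$ and $\phi_1$ depend only on $t$. The only part of the subproblem that depends on $\theta$ is
$$-\langle\nabla_\zeta\phi_1(x^k),\zeta\rangle=-\operatorname{Re}\Big[e^{\mathrm i(\theta-\theta_k)}\big(2+tt_k-\mathrm i(1-t/t_k)\big)\Big].$$
Hence the angles can be chosen so that
$$\theta_{k+1}-\theta_k=\arctan\frac{1-t_{k+1}/t_k}{2+t_kt_{k+1}}\in\Big[\frac14\Big(1-\frac{t_{k+1}}{t_k}\Big),\ \frac12\Big].$$
Since $0<t_k\to0$, the series $\sum_k(1-t_{k+1}/t_k)$ diverges. Thus $\theta_k\to\infty$ with increments at most $\frac12$, and the bounded sequence $\{x^k\}$ does not converge.

## 5. Concluding Remarks

For definable problems, bounded runs of 3-GBPRSM satisfying Assumption 3.1 converge under the kernel conditions of Theorem 3.7. These conditions allow entropies and degenerate powers in the two nonsmooth blocks. The proof uses global minimality in the subproblems, through Lemma 3.6, in place of a subgradient estimate.

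The following questions remain open.

(a) Does Theorem 3.7 extend to the Burg entropy $-\sum_i\log x_i$ or to the matrix entropy? Lemma 2.5 covers neither.

(b) For finite definable kernels, can strict convexity replace the separation condition?

(c) Can the kernel of the last block also be singular?

## References

[1] M. Ahookhosh, L. T. K. Hien, N. Gillis, and P. Patrinos. Multi-block Bregman proximal alternating linearized minimization and its application to orthogonal nonnegative matrix factorization. arXiv:1908.01402.

[2] E. Amid and M. K. Warmuth. Reparameterizing mirror descent as gradient descent. *Advances in Neural Information Processing Systems*, 33, 2020.

[3] H. Attouch and J. Bolte. On the convergence of the proximal algorithm for nonsmooth functions involving analytic features. *Mathematical Programming*, 116:5–16, 2009.

[4] S. Banert and R. I. Boţ. A general double-proximal gradient algorithm for d.c. programming. *Mathematical Programming*, 178:301–326, 2019.

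[5] H. H. Bauschke, J. Bolte, and M. Teboulle. A descent lemma beyond Lipschitz gradient continuity: first-order methods revisited and applications. *Mathematics of Operations Research*, 42:330–348, 2017.

[6] J. Bolte, A. Daniilidis, O. Ley, and L. Mazet. Characterizations of Łojasiewicz inequalities: subgradient flows, talweg, convexity. *Transactions of the American Mathematical Society*, 362:3319–3363, 2010.

[7] J. Bolte and E. Pauwels. Curiosities and counterexamples in smooth convex optimization. *Mathematical Programming*, 195:553–603, 2022.

[8] J. Bolte, S. Sabach, M. Teboulle, and Y. Vaisbourd. First order methods beyond convexity and Lipschitz gradient continuity with applications to quadratic inverse problems. *SIAM Journal on Optimization*, 28:2131–2151, 2018.

[9] I. M. Bomze, P. Mertikopoulos, W. Schachinger, and M. Staudigl. Hessian barrier algorithms for linearly constrained optimization problems. *SIAM Journal on Optimization*, 29:2100–2127, 2019.

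[10] M. T. Chao, Z. Deng, and J. B. Jian. Convergence of linear Bregman ADMM for nonconvex and nonsmooth problems with nonseparable structure. *Complexity*, 2020:6237942, 2020.

[11] H. Chen, J. Li, and A. M.-C. So. Spurious stationarity and hardness results for Bregman proximal-type algorithms. arXiv:2404.08073.

[12] F. H. Clarke. *Optimization and Nonsmooth Analysis*. Wiley, 1983.

[13] L. van den Dries. *Tame Topology and O-minimal Structures*. Cambridge University Press, 1998.

[14] L. Grippo and M. Sciandrone. On the convergence of the block nonlinear Gauss–Seidel method under convex constraints. *Operations Research Letters*, 26:127–136, 2000.

[15] H. Karimi, J. Nutini, and M. Schmidt. Linear convergence of gradient and proximal-gradient methods under the Polyak–Łojasiewicz condition. In *ECML PKDD*, 795–811, 2016.

[16] K. Kurdyka. On gradients of functions definable in o-minimal structures. *Annales de l'Institut Fourier*, 48:769–783, 1998.

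[17] S. Li, Z. Zhu, and Q. Li. Second-order KKT guarantees for Bregman ADMM in nonconvex and non-Lipschitz optimization. arXiv:2606.28307.

[18] P. J. Liu, J. B. Jian, B. He, and X. Z. Jiang. Convergence of Bregman Peaceman–Rachford splitting method for nonconvex nonseparable optimization. *Journal of the Operations Research Society of China*, 11:707–733, 2023.

[19] T. Liu, T. K. Pong, and A. Takeda. A refined convergence analysis of pDCA$_e$ with applications to simultaneous sparse recovery and outlier detection. *Computational Optimization and Applications*, 73:69–100, 2019.

[20] T. N. Pham, M. N. Dao, A. Eberhard, and N. Sultanova. Bregman proximal linearized ADMM for minimizing separable sums coupled by a difference of functions. arXiv:2401.02635.

[21] F. H. Wang, W. F. Cao, and Z. B. Xu. Convergence of multi-block Bregman ADMM for nonconvex composite problems. *Science China Information Sciences*, 61:122101, 2018.

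[22] Y. Wang, W. Yin, and J. Zeng. Global convergence of ADMM in nonconvex nonsmooth optimization. *Journal of Scientific Computing*, 78:29–63, 2019.

[23] Y. Zhao and H.-Y. Lan. A class of novel three-block Bregman-type Peaceman–Rachford splitting methods with linear approximation for solving sparse signal reconstruction problems. *Fixed Point Methods and Optimization*, 2(2):127–148, 2025.
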